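\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{parskip}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\SC}{SC}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathcal{D}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{On a generalization of the split closure:\\ second-order cones and undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cutting planes can be strengthened when the integer variables are known to lie in the set $S$ of integer points of a rational polyhedron. Dash, G\"unl\"uk and Lee proved that the strengthened Chv\'atal-Gomory cuts have a polyhedral closure, and asked whether the same holds for $S$-splits and for unions of $S$-splits. We answer both questions in the negative, and we determine what replaces polyhedrality in the first. The $S$-split closure of a rational polyhedron always has a finite, computable second-order cone description. Conversely, every bounded set defined by rational second-order cone constraints is an affine image of the $S$-split closure of a rational polytope, already for $S=\{0,1\}^n$ and for $S=\Z^n_+$. For unions of sufficiently many $\Z^n_+$-splits, there is a single rational polytope whose closure is not semialgebraic and has an undecidable membership problem.
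\end{abstract}

\section{Introduction}

Three finiteness theorems underlie much of the theory of general-purpose cutting planes. Schrijver~\cite{S80} proved that the Chv\'atal-Gomory (CG) closure of a rational polyhedron is a polyhedron. Cook, Kannan and Schrijver~\cite{CKS} proved the same for the split closure, and Dash, G\"unl\"uk and Mor\'an~\cite{DGM} for the closure defined by unions of $t$ splits, for every fixed $t$.

The disjunctions behind these cuts are valid for all of $\Z^n$. In most applications the integer variables are known to lie in a smaller set $S$, such as $\{0,1\}^n$ or $\Z^n_+$, and a disjunction only has to be valid for $S$. For CG cuts this leads to the \emph{$S$-CG cut}, in which the right-hand side of a valid inequality $\alpha x\le\beta$ is lowered to $\max\{\alpha z: z\in S,\ \alpha z\le\beta\}$~\cite{DS,P11}. Extending~\cite{DS,DGL1}, Dash, G\"unl\"uk and Lee~\cite{DGL2} showed that the $S$-CG closure of a rational polyhedron $P\subseteq\conv(S)$ is a rational polyhedron whenever $S=R\cap\Z^n$ for a rational polyhedron $R$.

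For split cuts the corresponding object is an \emph{$S$-split}, that is, an open strip between two parallel hyperplanes that contains no point of $S$. The \emph{$S$-split closure} $\SC_S(P)$ is the intersection of the sets $\conv(P\setminus L)$ over all $S$-splits $L$. Removing unions of $t$ such strips gives the \emph{$t$-branch $S$-split closure} $\SC_{S,t}(P)$. It is asked in~\cite[Section~6]{DGL2} whether polyhedrality extends to these families.

It does not, but $S$-split closures have an exact description of another kind. Consider the convex cone
\begin{align*}
\D&=\{(\alpha,\beta,\gamma)\in\R^3:\ (1-\theta)\alpha+\theta\beta\ge\theta(1-\theta)\gamma\ \text{ for all }\theta\in[0,1]\}\\
&=\{(\alpha,\beta,\gamma)\in\R^3:\ \alpha,\beta\ge0,\ \ \gamma\le(\sqrt\alpha+\sqrt\beta)^2\}.
\end{align*}
The two expressions agree because $\inf_{0<\theta<1}\big(\alpha/\theta+\beta/(1-\theta)\big)=(\sqrt\alpha+\sqrt\beta)^2$ for $\alpha,\beta\ge0$. By a \emph{rational conic set} we mean the solution set of finitely many constraints $(\alpha_i(x),\beta_i(x),\gamma_i(x))\in\D$, where $\alpha_i,\beta_i,\gamma_i$ are rational affine functions. Linear inequalities are the case $\beta_i=\gamma_i=0$. Our main results are the following theorem and its converse.

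\begin{theorem}\label{thm:structure}
Let $S=R\cap\Z^n$ be nonempty, where $R$ is a rational polyhedron, and let $P\subseteq\R^n\times\R^l$ be a rational polyhedron. Then $\SC_S(P)$ is a rational conic set, and a description of it can be computed from $R$ and $P$.
\end{theorem}

\begin{theorem}\label{thm:universal}
For every bounded rational conic set $K$ there are an integer $n$, a rational polytope $P\subseteq[0,1]^n$ and a rational affine map $\Phi$ such that $\Phi(\SC_S(P))=K$ for all $S$ with $\{0,1\}^n\subseteq S\subseteq\Z^n_+$.
\end{theorem}

Theorem~\ref{thm:structure} allows $l$ continuous variables and does not assume $P\subseteq\conv(S)\times\R^l$. Together the two theorems identify the sets that $S$-split closures of polytopes can represent.

\begin{corollary}\label{cor:soc}
The following three families have the same images under rational affine maps:
\begin{enumerate}
\item[(i)] bounded sets defined by finitely many rational second-order cone constraints;
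\item[(ii)] $S$-split closures of rational polytopes, with $S$ as in Theorem~\ref{thm:structure};
\item[(iii)] $\{0,1\}^n$-split closures of rational polytopes in $[0,1]^n$.
\end{enumerate}
\end{corollary}

For example, the closure of a pure 0-1 program can project onto a disc. It can also project onto $\{\sqrt2\}$, in which case it is nonempty and has no rational point. With many branches, no description of this kind survives.

\begin{theorem}\label{thm:branch}
\begin{enumerate}
\item[(a)] For every $t\ge1$ there are $n$ and a rational polytope $P\subseteq\R^n_+$ such that $\SC_{\Z^n_+,t}(P)$ is not a polyhedron.
\item[(b)] There is $t_0$ such that, for every $t\ge t_0$, the polytope can be chosen so that no algorithm decides whether a given rational point belongs to $\SC_{\Z^n_+,t}(P)$. This closure is not semialgebraic.
\end{enumerate}
\end{theorem}

The proofs are organized as follows. In Section~\ref{sec:general} we show that every $S$-split cut is dominated by a cut whose multipliers lie in one of finitely many rational polyhedra. Only the vertices and bounded edges of these polyhedra matter, and each edge gives one constraint of type $\D$. This proves Theorem~\ref{thm:structure}. In Section~\ref{sec:binary} we realize $\D$ near its apex with three binary variables. We then link copies of this example by linear constraints that are themselves enforced by split cuts, which gives Theorem~\ref{thm:universal}. In Section~\ref{sec:branch} we use the fact that a $\Z^2_+$-split can move continuously to compare ratios of the integer coefficients of another split. This encodes multiplication and leads to Theorem~\ref{thm:branch}. Section~\ref{sec:concl} contains remarks and open questions.

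\subsection{Related work}

Cuts from splits wider than the usual ones were studied by Bonami, Lodi, Tramontani and Wiese~\cite{BLTW}, and $S$-splits were suggested in~\cite{DGL1}. The polyhedrality theorems for the split closure and its extensions in~\cite{ALW,A12,DGM} concern lattice-free sets of bounded max-facet-width. As noted in~\cite{DGL2}, $S$-splits do not have this property. We know of no earlier finiteness theorem or counterexample for the $S$-split closure at this level of generality. Dadush, Dey and Vielma~\cite{DDV} showed that the ordinary split closure of a strictly convex body need not be polyhedral. There the original set is curved, whereas all our examples start from rational polytopes.

Three ingredients of our proofs have close precedents. Lemma~\ref{lem:mir} is the version for $S$-splits of the equivalence between split cuts and mixed-integer rounding cuts~\cite{NW,DGLodi}. Lemma~\ref{lem:reduce} adapts the main idea of~\cite{DGL1,DGL2}, which is to subtract a Diophantine approximation from a multiplier vector and to compensate along a ray of $S$. Here the multipliers have both signs and both sides of a strip must be preserved. Finally, Bhardwaj and Narayanan~\cite{BN} use the fact that ordinary split cuts along an arithmetic progression of normals are quadratic in the index, and obtain many facets tangent to a parabola. In their setting the index is an integer and the closure remains a polyhedron. For $S$-splits it can range over a real interval.

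\subsection{Formal definition of the $S$-split closure}

Let $S\subseteq\Z^n$ be nonempty. An \emph{$S$-split} is a set
\[
L=\{x\in\R^n:\ 0<f(x)<1\},\qquad f(x)=\pi x+\pi_0,\qquad L\cap S=\emptyset .
\]
We call the entries of $\pi$ the \emph{coefficients} of $L$, and the sets $\{f\le0\}$ and $\{f\ge1\}$ its \emph{sides}. The empty set is an $S$-split. When there are $l$ continuous variables, we identify $L$ with $L\times\R^l$. For $P\subseteq\R^n\times\R^l$ let
\[
\SC_{S,t}(P)=\bigcap_{L_1,\dots,L_t\ S\text{-splits}}\conv\big(P\setminus(L_1\cup\dots\cup L_t)\big),\qquad \SC_S(P)=\SC_{S,1}(P).
\]
If $S\subseteq S'$ then $\SC_S(P)\subseteq\SC_{S'}(P)$. We allow real coefficients. All our theorems also hold if only rational splits are allowed, since we use only rational splits to cut points off, and consider all real splits to show that points survive.

For $\mu\in\R^m$ we write $\mu=\mu^+-\mu^-$ for the decomposition into positive and negative parts. We write $\mu'\sqsubseteq\mu$ if $(\mu')^+\le\mu^+$ and $(\mu')^-\le\mu^-$.

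\section{Integer points in a general polyhedron}\label{sec:general}

In this section we prove Theorem~\ref{thm:structure}. Let $P=\{(x,y):Ax+Cy\le b\}$ be given by $m\ge1$ inequalities with integer data, and let $s(x,y)=b-Ax-Cy$ be the slack vector. The set $S$ is the sum of a finite set of integer vectors and a monoid generated by finitely many integer vectors, and these vectors can be computed from $R$ (Meyer~\cite{Meyer}; see~\cite[Section~16.2]{Sbook}). Hence there are computable finite sets $V,G\subseteq\Z^m$ with
\[
T:=\{b-Az:z\in S\}=\{v+r^1+\dots+r^k:\ v\in V,\ k\ge0,\ r^1,\dots,r^k\in G\}.
\]

\subsection{Multipliers}

Call a pair $(\mu,a)\in\R^m\times[0,1]$ \emph{admissible} if $\mu C=0$ and $a+\mu\sigma\notin(0,1)$ for all $\sigma\in T$. For $p\in\R^n\times\R^l$ put
\begin{align}
F(\mu,a;p)&=a\,\mu^+s(p)+(1-a)\,\mu^-s(p)-a(1-a)\label{eq:F}\\
&=\mu^-s(p)-a\big(1-a-\mu s(p)\big).\label{eq:F2}
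\end{align}

\begin{lemma}\label{lem:mir}
$\SC_S(P)=\{p\in P:\ F(\mu,a;p)\ge0\text{ for all admissible }(\mu,a)\}$.
\end{lemma}
\begin{proof}
If $(\mu,a)$ is admissible, then $f=a+\mu s$ depends only on $x$ and defines an $S$-split. At a point of $P$ with $f\ge1$ we have $\mu^-s\ge0\ge a(1-f)$. At a point of $P$ with $f\le0$ we have $\mu^-s\ge-\mu s=a-f\ge a(1-f)$. By~\eqref{eq:F2}, the linear inequality $F(\mu,a;\cdot)\ge0$ is valid for $\SC_S(P)$.

Conversely, let $p\in P\setminus\conv(P\setminus L)$ for an $S$-split $L=\{0<f<1\}$ with coefficients $\pi$. Then $\lambda=f(p)\in(0,1)$. Consider the linear program
\[
\max\big\{(\pi,0)e:\ -s(p)/\lambda\le(A,C)e\le s(p)/(1-\lambda)\big\},
\]
for which $e=0$ is feasible. If some feasible $e$ had value $1$, then $p-\lambda e$ and $p+(1-\lambda)e$ would lie in $P\setminus L$, which is impossible. So the optimal value is less than $1$. By duality there is $\mu$ with $\mu A=-\pi$ and $\mu C=0$ such that $u=\mu^+s(p)$ and $v=\mu^-s(p)$ satisfy $u/\lambda+v/(1-\lambda)<1$. The function $f-\mu s$ is a constant $a=\lambda-u+v$. As $0\le u<\lambda$ and $0\le v<1-\lambda$, we have $0<a<1$, so $(\mu,a)$ is admissible. Finally,
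$F(\mu,a;p)=v-a(1-\lambda)=(1-\lambda)u+\lambda v-\lambda(1-\lambda)<0$.
\end{proof}

By~\eqref{eq:F}, if $\mu'\sqsubseteq\mu$ then $F(\mu',a;p)\le F(\mu,a;p)$ for all $p\in P$. Replacing $(\mu,a)$ by its \emph{mirror image} $(-\mu,1-a)$ changes neither $F$ nor admissibility.

\subsection{Bounding the multipliers}

For an admissible pair and a real number $\Delta\ge1$, consider two properties:
\begin{enumerate}
\item[(A)] $\mu r\in\Delta\Z$ for all $r\in G$, and $a+\mu v+\Delta\Z$ misses $(0,1)$ for all $v\in V$;
\item[(B)] $\mu r\in\{0\}\cup[\Delta,\infty)$ for all $r\in G$, and $\mu r^*=\Delta$ for some $r^*\in G$.
\end{enumerate}
We will show that in either case $\|\mu\|_\infty/\Delta$ may be assumed bounded. Let $\kappa\ge1$ be an integer that bounds the $\ell_1$-norms of the vectors in $V\cup G$ and of the columns of $C$. Let $h=|G|$ and define
\[
M_0=1,\qquad M_{i+1}=8(8\kappa^2M_i)^m,\qquad M=M_{h+1}.
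\]
We use Dirichlet's theorem: for $\xi\in\R^m$ and $0<\varepsilon<1$ there are an integer $q$ with $1\le q\le\varepsilon^{-m}$ and a vector $g\in\Z^m$ such that $\|q\xi-g\|_\infty\le\varepsilon$.

\begin{lemma}\label{lem:reduce}
Let $(\mu,a)$ be admissible and satisfy (A) or (B). If $\|\mu\|_\infty>M\Delta$, then there is $\mu'\sqsubseteq\mu$ with $\|\mu'\|_1\le\|\mu\|_1-1$ such that $(\mu',a)$ is admissible and satisfies the same property with the same $\Delta$.
\end{lemma}
\begin{proof}
Let $H=\|\mu\|_\infty$. One of the $h+1$ disjoint intervals $[H/M_{i+1},H/M_i)$, $0\le i\le h$, contains none of the numbers $|\mu r|$ with $r\in G$. Fix such an $i$. Call $r\in G$ \emph{large} if $|\mu r|\ge H/M_i$ and \emph{small} otherwise. Apply Dirichlet's theorem to $\mu/H$ with $\varepsilon=1/(8\kappa^2M_i)$, and put $\lambda=H/q$. Then
\[
\|\mu-\lambda g\|_\infty\le\varepsilon\lambda,\qquad H\ge\lambda\ge 8H/M_{i+1}>8\Delta .
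\]
In particular $g\ne0$. Every $u\in\Z^m$ with $\|u\|_1\le\kappa$ satisfies $|\mu u-\lambda gu|\le\lambda/8$, and therefore
\begin{equation}\label{eq:sign}
gu\ne0\quad\Longrightarrow\quad \mu u\text{ has the sign of }gu\ \text{ and }\ |\mu u|\ge\tfrac78\lambda|gu|\ge7\Delta|gu| .
\end{equation}
Let $\mu'=\mu-\Delta g$. Applying~\eqref{eq:sign} to the unit vectors gives $\mu'\sqsubseteq\mu$ and $\|\mu'\|_1\le\|\mu\|_1-\Delta$. Applying it to the columns of $C$ gives $gC=0$, so $\mu'C=0$. In case (A) we are done, because $\mu'u\equiv\mu u\pmod\Delta$ for every integer vector $u$.

Assume (B). By~\eqref{eq:sign} we have $gr^*=0$, and $gr=0$ for every small $r$, since then $|\mu r|<H/M_{i+1}\le\lambda/8$. If $r\in G$ and $gr\ne0$, then $\mu'r\ge\frac67\mu r\ge6\Delta$. Thus $\mu'$ satisfies (B). It remains to show that $a+\mu'\sigma\notin(0,1)$ for every $\sigma\in T$.

If $g\sigma\le0$, then $\mu'\sigma=\mu(\sigma+|g\sigma|r^*)$ and $\sigma+|g\sigma|r^*\in T$, so this follows from the admissibility of $(\mu,a)$.

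If $g\sigma\ge1$, we show that $\mu'\sigma\ge\Delta\ge1$. Write $\sigma=v+r^1+\dots+r^k$. Deleting a small summand leaves $g\sigma$ unchanged and does not increase $\mu'\sigma$, so we may assume that all $r^j$ are large. If $k\le2\kappa M_i$, then $\|\sigma\|_1\le3\kappa^2M_i$ and $|\mu\sigma-\lambda g\sigma|\le3\lambda/8$. Hence $\mu'\sigma\ge(\frac58\lambda-\Delta)g\sigma\ge4\Delta$. If $k>2\kappa M_i$, then
\[
\mu'\sigma\ge-\kappa H+\tfrac67\,kH/M_i\ge\tfrac57\kappa H\ge\Delta.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:cells}
One can compute finitely many rational polyhedra, all of whose points are admissible pairs, such that in Lemma~\ref{lem:mir} it suffices to use the pairs in these polyhedra.
\end{lemma}
\begin{proof}
We use polyhedra of two kinds. All include the constraints $\mu C=0$ and $0\le a\le1$.

For the first kind, choose integers $n_r$ $(r\in G)$ and $k_v$ $(v\in V)$ of absolute value at most $\kappa M+2$. Take all $(\mu,a)$ for which some $\Delta\ge1$ satisfies
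\[
\mu r=n_r\Delta\quad(r\in G),\qquad 1\le a+\mu v-k_v\Delta\le\Delta\quad(v\in V).
\]
These pairs are admissible because $[1,\Delta]+\Delta\Z$ misses $(0,1)$.

For the second kind, choose $G_+\subseteq G$ and an integer $N$ with $0\le N\le\kappa M+1$. Impose $\mu r\ge0$ for $r\in G_+$ and $\mu r=0$ for $r\in G\setminus G_+$. For each sum $\sigma=v+r^1+\dots+r^k$ with $v\in V$, $r^j\in G_+$ and $k\le N$, impose one of the inequalities $a+\mu\sigma\le0$ and $a+\mu\sigma\ge1$, always choosing the latter when $k=N$. Longer sums then satisfy $a+\mu\sigma\ge1$ as well, so these pairs are admissible.

Now let $(\mu,a)$ be any admissible pair. Suppose first that the numbers $\mu r$, $r\in G$, take both signs. The monoid they generate is not dense in $\R$, by admissibility. By Kronecker's theorem, every positive generator is therefore commensurable with every negative one. It follows that the monoid is a group $\Delta\Z$, and admissibility gives $\Delta\ge1$ and (A). Finitely many applications of Lemma~\ref{lem:reduce} yield $\mu'\sqsubseteq\mu$ satisfying (A) with $\|\mu'\|_\infty\le M\Delta$. Then $(\mu',a)$ lies in a polyhedron of the first kind.

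Otherwise, after passing to the mirror image if necessary, $\mu r\ge0$ for all $r\in G$. If all these numbers vanish, the pair lies in a polyhedron of the second kind with $G_+=\emptyset$ and $N=1$. If $a+\mu v\ge1$ for all $v\in V$, it lies in one with $G_+=G$ and $N=0$. In the remaining case, let $\Delta=\mu r^*$ be the least positive value of $\mu r$, and take $v\in V$ with $a+\mu v\le0$. The numbers $a+\mu(v+kr^*)$, $k=0,1,\dots$, avoid $(0,1)$, so $\Delta\ge1$ and (B) holds. Lemma~\ref{lem:reduce} yields an admissible pair $(\mu',a)$ satisfying (B) with $\mu'\sqsubseteq\mu$ and $\|\mu'\|_\infty\le M\Delta$. Take $G_+=\{r:\mu'r>0\}$ and $N=\kappa M+1$. Every sum with $k=N$ has $\mu'\sigma\ge-\kappa M\Delta+N\Delta\ge1$, so $(\mu',a)$ lies in a polyhedron of the second kind.
\end{proof}

\subsection{The conic description}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
Intersect each polyhedron of Lemma~\ref{lem:cells} with each orthant of the $\mu$-space, and let $\Pi$ be one of the resulting nonempty polyhedra. It is pointed, and $\mu^+$ and $\mu^-$ are linear on it.

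Fix $p\in P$. On a nonempty slice $\Pi\cap\{a=\bar a\}$, the function $F(\cdot\,;p)$ is affine and bounded below by~\eqref{eq:F}. It therefore attains its minimum at a vertex of the slice. Such a point is a vertex of $\Pi$, or lies on an edge of $\Pi$ along which $a$ is not constant. Such an edge is bounded, because $0\le a\le1$. Hence $F(\cdot\,;p)\ge0$ on $\Pi$ if and only if this holds on every segment joining two vertices $(\mu^0,a_0)$ and $(\mu^1,a_1)$ of $\Pi$, not necessarily distinct. By~\eqref{eq:F2}, the value of $F$ at the point with parameter $\theta\in[0,1]$ on this segment is
\[
(1-\theta)\alpha(p)+\theta\beta(p)-\theta(1-\theta)\gamma(p),
\]
where
\[
\alpha(p)=F(\mu^0,a_0;p),\quad \beta(p)=F(\mu^1,a_1;p),\quad \gamma(p)=(a_1-a_0)\big(a_1-a_0+(\mu^1-\mu^0)s(p)\big).
\]
These are rational affine functions of $p$. So $\SC_S(P)$ is defined by the inequalities of $P$ and finitely many computable constraints $(\alpha(p),\beta(p),\gamma(p))\in\D$. Rational values of $\theta$ suffice to enforce these constraints, so rational $S$-splits give the same closure.
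\end{proof}

\section{Integer points in the unit cube}\label{sec:binary}

In this section we prove Theorem~\ref{thm:universal} and Corollary~\ref{cor:soc}. We first work with continuous variables and remove them at the end.

\subsection{A polytope with a curved closure}

For $z\in\R^3$ and $\theta\in\R$ let $f_\theta(z)=z_1+z_2-1+(2+\theta)z_3$ and $L_\theta=\{0<f_\theta<1\}$. If $\theta\ge0$, then $L_\theta$ is a $\Z^3_+$-split: on $\Z^3_+$, the function $f_\theta$ is an integer when $z_3=0$ and is at least $1$ otherwise. With continuous variables $\alpha$ and $\beta$, define
\[
Q=\big\{(z,\alpha,\beta)\in[0,1]^3\times\R^2:\ \max\{-2f_0,\,f_0-1\}\le\alpha\le6,\ \ \max\{-f_1,\,2f_1-2\}\le\beta\le6\big\}.
\]
Then $[0,1]^3\times\{(6,6)\}\subseteq Q\subseteq[0,1]^3\times[-6,6]^2$. We call
\[
(2/3,\,2/3,\,\gamma,\,\alpha,\,\beta),\qquad \alpha,\beta,\gamma\in[0,1/16],
\]
a \emph{test point}. At a test point $f_0,f_1\in[1/3,2/3]$. So the point lies in $Q$, and stays in $Q$ when $\alpha$ and $\beta$ are changed by at most $1/3$.

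\begin{lemma}\label{lem:gadget}
\begin{enumerate}
\item[(a)] For $\theta\in[0,1]$, the inequality $(1-\theta)\alpha+\theta\beta\ge\theta(1-\theta)z_3$ is valid for $Q\setminus L_\theta$.
\item[(b)] Every test point with $(\alpha,\beta,\gamma)\in\D$ belongs to $\SC_{\{0,1\}^3}(Q)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We have $f_0=f_\theta-\theta z_3$ and $f_1=f_\theta+(1-\theta)z_3$. On $Q$, the left-hand side is therefore at least each of
\begin{align*}
-2(1-\theta)f_0-\theta f_1&=\theta(1-\theta)z_3-(2-\theta)f_\theta,\\
(1-\theta)(f_0-1)+2\theta(f_1-1)&=\theta(1-\theta)z_3+(1+\theta)(f_\theta-1).
\end{align*}
Use the first bound when $f_\theta\le0$ and the second when $f_\theta\ge1$.

(b) Fix such a test point and a $\{0,1\}^3$-split $L$. We claim that there are $\alpha',\beta'\ge0$ with $\gamma\alpha'\le\alpha$ and $\gamma\beta'\le\beta$ such that some point of $\conv(Q\setminus L)$ has last three coordinates $(1,\alpha',\beta')/5$.

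Suppose that $z=(1,\frac12,0)$ or $z=(\frac12,1,0)$ is not in $L$. Then $(z,0,-\frac12)$ and $(0,0,1,0,2)$ are in $Q\setminus L$. Combining them with weights $\frac45$ and $\frac15$ proves the claim with $\alpha'=\beta'=0$.

Otherwise $(1,1,0)$ lies on one side of $L$, while $(1,0,0)$, $(0,1,0)$ and hence $(\frac12,\frac12,0)$ lie on the other. Consequently there is $\theta\in\R$ such that $L\subseteq L_\theta$ within the plane $z_1=z_2$. We use points with $z_1=z_2$ and $z_3=\frac15$. For $\eta\in[0,1]$, the polytope $Q$ contains such points with
\begin{equation}\label{eq:twopoints}
f_\eta=0,\ \ (\alpha,\beta)=\tfrac15\big(2\eta,\,-(1-\eta)\big)
\qquad\text{and}\qquad
f_\eta=1,\ \ (\alpha,\beta)=\tfrac15\big(-\eta,\,2(1-\eta)\big).
\end{equation}
If $\theta\le0$, the first point for $\eta=0$ has $f_\theta\le0$. If $\theta\ge1$, the second point for $\eta=1$ has $f_\theta\ge1$. In both cases, raising its negative coordinate to zero proves the claim with $\alpha'=\beta'=0$. If $0<\theta<1$, then $\alpha/\theta+\beta/(1-\theta)\ge\gamma$. So there is $\rho\in[0,1]$ for which $\alpha'=\rho\theta$ and $\beta'=(1-\rho)(1-\theta)$ satisfy the required inequalities. A convex combination of the two points~\eqref{eq:twopoints} with $\eta=\theta$ completes the proof of the claim.

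Let $Y=\{y\in\R^3:(\frac23,\frac23,y)\in\conv(Q\setminus L)\}$, and let $\Theta$ be the triangle with vertices $(1,0)$, $(0,1)$, $(1,1)$. Then $\Theta\times\{0\}\subseteq\conv(Q\setminus L)$. For every $z'\in[0,1]^2$ we have $(\frac23,\frac23)=\frac13z'+\frac23z''$ with $z''=(1,1)-z'/2\in\Theta$. Hence $(z',y)\in\conv(Q\setminus L)$ implies $y/3\in Y$. It follows that the convex set $Y$ contains $0$, $(1,\alpha',\beta')/15$, $(0,2,0)$ and $(0,0,2)$. The vector $(\gamma,\alpha,\beta)$ is the combination of the last three with weights $15\gamma$, $(\alpha-\gamma\alpha')/2$ and $(\beta-\gamma\beta')/2$. These are nonnegative and sum to at most $1$, so $(\gamma,\alpha,\beta)\in Y$.
\end{proof}

Thus, for $\{0,1\}^3\subseteq S\subseteq\Z^3_+$, a test point with $\gamma=1/16$ lies in $\SC_S(Q)$ if and only if $\sqrt\alpha+\sqrt\beta\ge1/4$. In particular this closure is not a polyhedron.

\subsection{General conic sets}

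Call a $\{0,1\}^n$-split \emph{reduced} if each of its nonzero coefficients has absolute value at least $1$.

\begin{lemma}\label{lem:tools}
\begin{enumerate}
\item[(a)] Within $[0,1]^n$, every $\{0,1\}^n$-split is contained in a reduced one.
\item[(b)] Let $S_i=\{0,1\}^{n_i}$ and let $P_i\subseteq[0,1]^{n_i}\times\R^{l_i}$ be polytopes. Then $\prod_i\SC_{S_i}(P_i)\subseteq\SC_{\prod_iS_i}(\prod_iP_i)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Suppose that $0<|\pi_j|<1$. After complementing $x_j$ we may assume $\pi_j>0$. Let $f'=f-\pi_jx_j$. On $\{0,1\}^n$ it avoids both $(0,1)$ and $(-\pi_j,1-\pi_j)$, and hence their union $(-\pi_j,1)$. The split $\{-\pi_j<f'<1\}$ contains the given one within the cube and has fewer nonzero coefficients. Rescale it and repeat.

(b) Let $p^i\in\SC_{S_i}(P_i)$, and let $(\pi^i)_i$ be the coefficients of a split for the product. Either $\pi^ip^i\in\pi^i(S_i)$, or this number lies between two consecutive elements of $\pi^i(S_i)$, which define an $S_i$-split. In the latter case $p^i$ lies on a segment in $P_i$ with endpoints on the two boundary hyperplanes of that split. So $p^i$ is always a convex combination of points of $P_i$ at which $\pi^i$ takes a value in $\pi^i(S_i)$. Products of such points lie outside the given split.
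\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Write $K=\{y\in\R^d:(\alpha_i,\beta_i,\gamma_i)(y,1)\in\D,\ i=1,\dots,k\}$, where $\alpha_i,\beta_i,\gamma_i$ are rational linear forms in $(y,y_0)$. Choose a rational $\varepsilon>0$ such that, for every $\bar y\in K$, the coordinates of $(\varepsilon\bar y,\varepsilon)$ and the values of these forms at this point are at most $1/32$ in absolute value.

\emph{Step 1: a mixed 0-1 polytope.} Let $Q^*=Q^k\times[-1,1]^{d+1}$, with coordinates $(z^i,\alpha^i,\beta^i)$ for $i\le k$ and continuous coordinates $(y,y_0)$. Consider the linear systems
\[
E_1:\ \ \alpha^i=\alpha_i(y,y_0),\ \ \beta^i=\beta_i(y,y_0),\ \ z^i_3\ge\gamma_i(y,y_0)\quad(i\le k),\qquad\qquad E_2:\ \ y_0=\varepsilon,
\]
each written as a list of inequalities $\ell\ge0$. With two new binary variables $w_1,w_2$, let
\[
P'=\big\{(q,w)\in Q^*\times[0,1]^2:\ \ell(q)+\Lambda\min\{w_j,1-w_j\}\ge0\ \text{ for }\ell\in E_j,\ j=1,2\big\}.
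\]
The positive integer $\Lambda$ is chosen so large that the constraints from $E_j$ hold on all of $Q^*$ when $w_j=\frac12$. The split $0<w_j<1$ makes the inequalities of $E_j$ valid cuts. By Lemma~\ref{lem:gadget}(a), the splits $L_\theta$ in the variables $z^i$ enforce $(\alpha^i,\beta^i,z_3^i)\in\D$. Since $\D$ is a cone that is closed under decreasing the last coordinate,
\begin{equation}\label{eq:upper}
\text{every point that satisfies these cuts has }y/\varepsilon\in K.
\end{equation}

\emph{Step 2: the points of $K$ survive.} Let $\bar y\in K$. Define $\bar q\in Q^*$ by $(y,y_0)=(\varepsilon\bar y,\varepsilon)$, by $z^i=(\frac23,\frac23,\max\{\gamma_i(y,y_0),0\})$, and by the equations of $E_1$. Let $\bar p=(\bar q,\frac12,\frac12)$. We show that $\bar p\in\conv(P'\setminus L)$ for every split $L$ that contains no binary point. We may assume that $L=\{0<f<1\}$ is reduced and contains $\bar p$. Let $\pi_1,\pi_2$ be its coefficients on $w_1,w_2$.

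If $\pi_1=\pi_2=0$, apply Lemmas~\ref{lem:gadget}(b) and~\ref{lem:tools}(b) to $Q^*\times\{(\frac12,\frac12)\}\subseteq P'$.

If both are nonzero, use the square $\{\bar q\}\times[0,1]^2\subseteq P'$. At two opposite corners $f$ equals $f(\bar p)\pm(|\pi_1|+|\pi_2|)/2$. Both corners are outside $L$, and $\bar p$ is their midpoint.

If only $\pi_j$ is nonzero, keep the other variable of $w$ at $\frac12$ and omit it from the notation. Let $q^0$ have $(z^i,\alpha^i,\beta^i)=(\frac23,\frac23,0,0,0)$ for all $i$, with $(y,y_0)=0$ if $j=1$ and $(y,y_0)=(\varepsilon\bar y,\varepsilon)$ if $j=2$. Let $q^1=2\bar q-q^0$. Both points lie in $Q^*$ and satisfy $E_j$. As $|\pi_j|\ge1$, there is $e\in\{0,1\}$ with $(q^1,e)\in P'\setminus L$. Replacing each pair $(\frac23,\frac23)$ by the vertices of $\Theta$ writes $(q^0,1-e)$ as a convex combination of points of $P'$ at which all variables occurring in $f$ are binary. These points are outside $L$. Finally, $\bar p$ is the midpoint of $(q^0,1-e)$ and $(q^1,e)$.

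\emph{Step 3: removing the continuous variables.} Replace each continuous variable $c$ by its own block of $72$ new variables in $[0,1]$, through the substitution
\[
c=(\xi_1+\dots+\xi_{72})/3-12 .
\]
This turns $P'$ into a rational polytope $P\subseteq[0,1]^n$. Let $\Phi=y/\varepsilon$, expressed in the new variables. The splits of Step~1 are $\Z^n_+$-splits, so $\Phi(\SC_{\Z^n_+}(P))\subseteq K$ by~\eqref{eq:upper}.

Given $\bar y\in K$, lift $\bar p$ to $\bar x\in P$ by making the variables of each block equal. Their values lie in $[\frac13,\frac23]$, and $\Phi(\bar x)=\bar y$. It remains to show that $\bar x\in\conv(P\setminus L)$ for every reduced $\{0,1\}^n$-split $L$ containing $\bar x$. Let $J$ be the set of new variables on which $L$ has a nonzero coefficient.

If $|J|\ge3$, move three of them by $\frac13$ each, either all in the direction that increases $f$ or all in the opposite direction. This changes $f$ by at least $1$ and each $c$ by at most $\frac13$. Since $w=(\frac12,\frac12)$ and each copy of $Q$ is at a test point, both resulting points are in $P\setminus L$. Their midpoint is $\bar x$.

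Suppose $|J|\le2$. For $p\in P'$ and $e\in[0,1]^J$, let $\Gamma(p,e)$ be the lift of $p$ with $\xi_J=e$ in which the remaining variables of each block are equal. As $|c|\le6$, each block sums to a number in $[18,54]$, so $\Gamma(p,e)\in P$. The map $\Gamma$ is affine. For $e\in\{0,1\}^J$, the set $\{p:\Gamma(p,e)\in L\}$ is a split in the old binary variables that contains no binary point. So Step~2 gives $\Gamma(\bar p,e)\in\conv(P\setminus L)$, and $\bar x$ is a convex combination of these points.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:soc}]
We have $(\alpha,\beta,\gamma)\in\D$ if and only if some $\eta$ satisfies $\|(\alpha-\beta,\eta)\|_2\le\alpha+\beta$ and $\gamma\le\alpha+\beta+\eta$. So, by Theorem~\ref{thm:structure}, every set in (ii) is an image of a set in (i). Conversely, a second-order cone constraint can be written as a chain of three-dimensional ones, with auxiliary variables between $0$ and its right-hand side. Moreover, $\|(v_1,v_2)\|_2\le v_0$ if and only if both vectors $(v_0+v_1,\,v_0-v_1,\,2v_0\pm2v_2)$ lie in $\D$. So, by Theorem~\ref{thm:universal}, every set in (i) is an image of a set in (iii). Family (iii) is contained in family (ii).
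\end{proof}

\section{Unions of $S$-splits}\label{sec:branch}

In this section we prove Theorem~\ref{thm:branch}. It is convenient to allow free variables, so let $S=\Z_+^{n_1}\times\Z^{n_2}$ and let $P\subseteq\conv(S)$ be a rational polytope. Splits that miss $\conv(S)$ are irrelevant, and $U$ will always denote a union of at most $t$ splits that meet $\conv(S)$. Such a split has points of $S$ on both sides, and its coefficient vector $\pi$ has two properties.
\begin{enumerate}
\item[(F1)] If $S+e\subseteq S$, then $\pi e=0$ or $|\pi e|\ge1$. Otherwise, adding $e$ repeatedly to a point of $S$ on the appropriate side would lead into the split.
\item[(F2)] If the split depends only on free variables, then it is contained in an ordinary split $\{k<\pi'x<k+1\}$ in the same variables, with $\pi'$ and $k$ integral. Indeed, the subgroup $\pi(\Z^{n_2})$ of $\R$ is not dense, so it is cyclic.
\end{enumerate}

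\subsection{Forcing the branches}

\begin{lemma}\label{lem:escape}
Let $S+e^i\subseteq S$ for $i=1,\dots,q$, and suppose that $p+\sum_i\lambda_ie^i\in P$ whenever all $|\lambda_i|\le t+1$. If $p\notin\conv(P\setminus U)$, then $p$ lies in a split of $U$ with $\pi e^1=\dots=\pi e^q=0$.
\end{lemma}
\begin{proof}
Suppose that it does not. Choose the $\lambda_i$ independently and uniformly in $[-t-1,t+1]$, and consider the two points $p\pm\sum_i\lambda_ie^i$. A split with all $\pi e^i=0$ contains neither. By (F1), any other split contains each of them with probability at most $1/(2t+2)$. So with positive probability both are in $P\setminus U$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:free}
Let $n=n_1+2n_2$. There are a rational polytope $\hat P\subseteq\R^n_+$ and a rational affine map $\iota$ such that $p\in\SC_{S,t}(P)$ if and only if $\iota(p)\in\SC_{\Z^n_+,t}(\hat P)$.
\end{lemma}
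\begin{proof}
Substitute $x_j=x_j'-x_j''$ for each free variable, and add the constraints $c\le x''_j\le c+2t+2$, where $c\ge0$ is an integer large enough to force $x'_j\ge0$. Let $\iota(p)$ be the lift with all $x''_j=c+t+1$. The substitution maps $\Z^n_+$ onto $S$. So the preimages of $S$-splits are exactly the $\Z^n_+$-splits that are invariant under increasing $x_j'$ and $x_j''$ together, for each $j$. This gives the ``if'' part. For the converse, let $\hat U$ be a union of at most $t$ $\Z^n_+$-splits, and let $U$ consist of the $S$-splits whose preimages occur in $\hat U$. Then $p$ is a convex combination of points $p'\in P\setminus U$, and each $\iota(p')$ is in $\conv(\hat P\setminus\hat U)$ by Lemma~\ref{lem:escape}.
\end{proof}

It is therefore enough to construct our examples with free variables. They have coordinates $(\zeta,w)$, where $w$ consists of $r$ free variables. Let $\Omega=\{0,\frac12\}^r\setminus\{0\}$. A \emph{key} is a split that depends only on $w$. A key contains no point with $w$ integral.

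\begin{lemma}\label{lem:keys}
Suppose that $B\times\Omega\subseteq P$, where the box $B$ contains all points within $\ell_\infty$-distance $t+1$ of $\zeta^*$. If $U$ has fewer than $r$ keys, then $(\zeta^*,\bar w)\in\conv(P\setminus U)$ for some $\bar w\in\Omega$.
\end{lemma}
\begin{proof}
By (F2), each key is contained in an ordinary split $k<\pi'w<k+1$. Fewer than $r$ homogeneous linear equations in $r$ unknowns have a nonzero solution modulo $2$. So some $\bar w\in\Omega$ makes all the numbers $\pi'\bar w$ integral, and lies in no key. Apply Lemma~\ref{lem:escape} with the unit vectors of the $\zeta$-space.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:branch}(a)]
Let $r=t-1$. Let $Q'$ be obtained from $Q$ by multiplying the last two coordinates by $3$. Regard them as free integer variables, and let $z$ range over $\Z^3_+$. For a large integer $\rho$ put
\[
B=[0,2t+2]^3\times[-\rho,\rho]^2,\qquad P=\conv\big((Q'\times\{0,1\}^r)\cup(B\times\Omega)\big).
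\]
Let $q\in Q'$ correspond to a test point with $\gamma=1/16$, and let $p=(q,\frac12,\dots,\frac12)$. It suffices to show that $p\in\SC_{S,t}(P)$ if and only if $\sqrt\alpha+\sqrt\beta\ge1/4$. Necessity follows from Lemma~\ref{lem:gadget}(a), using $L_\theta$ and the $r$ keys $0<w_j<1$. Assume now that the inequality holds, and fix $U$.

If $U$ has at least $r$ keys, it has at most one other split. For each $w\in\{0,1\}^r$ we then have $(q,w)\in\conv(P\setminus U)$. If that split does not depend on the last two coordinates of $Q'$, this is Lemma~\ref{lem:gadget}(b). If it depends on one of them, move that coordinate by $\pm1$ and use (F1). Averaging over $w$ gives $p$.

Suppose that $U$ has fewer than $r$ keys. The set $[0,1]^3\times\{(18,18)\}\times[0,1]^r$ lies in $\conv(P\cap S)$. For a small $\delta\in(0,\frac12]$ depending only on $t$, we can write $q=\delta\zeta^*+(1-\delta)(z',18,18)$, where $z'\in[0,1]^3$ and the first three coordinates of $\zeta^*$ equal $t+1$. If $\rho$ is large in terms of $t$, then Lemma~\ref{lem:keys} gives a point $(\zeta^*,\bar w)\in\conv(P\setminus U)$. Then $p=\delta(\zeta^*,\bar w)+(1-\delta)(z',18,18,w')$ for some $w'\in[0,1]^r$, so $p\in\conv(P\setminus U)$.
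\end{proof}

\subsection{Encoding a Diophantine set}

By the Davis--Putnam--Robinson--Matiyasevich theorem~\cite{Mat}, every recursively enumerable set of natural numbers is the projection onto the first coordinate of the set of natural zeros of an integer polynomial. Fix a set $W\subseteq\{2,4,8,\dots\}$ that is recursively enumerable but not recursive.

\begin{lemma}\label{lem:arith}
There is a finite system $\Sigma$ of conditions of the form
\begin{equation}\label{eq:cond}
0<\theta_i\,\varphi(\nu)-\psi(\nu)<1,
\end{equation}
in unknowns $\nu\in\Z^m$ and $\theta\in(0,1)^k$, with $\varphi$ and $\psi$ rational affine functions, such that the set of values taken by $\theta_1$ in solutions of $\Sigma$ is $\bigcup_{N\in W}(1/N,2/N)$.
\end{lemma}
\begin{proof}
Shift the auxiliary unknowns of a Diophantine definition of $W$, and introduce unknowns for the monomials. Then $W$ is the set of values of $\nu_1$ in the solutions, in integers $\nu_j\ge2$, of a system of integral affine equations $\ell(\nu)=0$ and equations $\nu_a\nu_b=\nu_c$.

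We express $\ell(\nu)=0$ as $0<\frac12-\ell(\nu)<1$. We express $\nu_j\ge2$ as $0<\theta_j\nu_j-1<1$, which also confines $\theta_j$ to exactly the interval $(1/\nu_j,2/\nu_j)$. For $\nu_a\nu_b=\nu_c$ we take two new real unknowns $\eta,\eta'$ and impose
\[
0<\eta\nu_a<1,\quad 0<\eta(\nu_c+1)-\nu_b<1,\quad 0<\eta'\nu_a-1<1,\quad 0<\nu_b-\eta'(\nu_c-1)<1 .
\]
These imply $\nu_b/(\nu_c+1)<\eta<1/\nu_a<\eta'<\nu_b/(\nu_c-1)$, so $\nu_c-1<\nu_a\nu_b<\nu_c+1$. Conversely, if $\nu_a\nu_b=\nu_c$, they hold for $\eta$ slightly below and $\eta'$ slightly above $1/\nu_a$.
\end{proof}

We represent the unknowns by splits in separate \emph{blocks} of variables. Each block has two distinguished points, called its \emph{markers}.

The \emph{integer block} is $x=(x_0,\dots,x_m)\in\Z^{m+1}$. For an affine function $\varphi$ on $\R^m$, let $[\varphi]$ be its coefficient vector, with the constant term first. The split
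\[
X(\nu)=\{0<x_0+\nu_1x_1+\dots+\nu_mx_m<1\}
\]
contains $[\varphi]$ if and only if $0<\varphi(\nu)<1$. The markers are $[\frac14]$ and $[\frac34]$. An ordinary split containing both has coefficient $\pm1$ on $x_0$. So, by (F2), every split in this block that contains both markers is contained in some $X(\nu)$.

A \emph{slider} is a block $(u,v)\in\Z^2_+$. For $0<\theta<1$, the set
\[
Y(\theta)=\{2<u+(6-3\theta)v<3\}
\]
is a $\Z^2_+$-split, and it meets the line $v=\frac13$ in the interval $\theta<u<\theta+1$. For $s\in[0,1]$, it contains $p^>(s)=(s,\frac13)$ if and only if $s>\theta$, and it contains $p^<(s)=(1+s,\frac13)$ if and only if $s<\theta$. The markers are $(\frac52,0)$ and $(1,\frac13)$, and both lie in $Y(\theta)$. Any split in this block that contains the first marker depends on $u$. If it also contains the second, then by (F1) it meets the line $v=\frac13$ in an open interval of length at most $1$ that contains $u=1$. On this line it is therefore contained in some $Y(\theta)$.

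\begin{proof}[Proof of Theorem~\ref{thm:branch}(b)]
The vector $\zeta$ consists of the integer block, two sliders $i$ and $i'$ for each $i\le k$, and three more free variables $y$. There are $2k+1$ blocks. Let $B$ be the box in which the nonnegative variables range over $[0,2\rho]$ and the free ones over $[-\rho,\rho]$, where $\rho\ge t+2$ is an integer large enough for $B$ to contain the segments below. We define a list of rational polytopes in $B$, called \emph{pieces}. In items 2--4 the parameter $s$ ranges over $[0,1]$, and blocks that are not mentioned are zero.
\begin{enumerate}
\item For each block and each of its markers: all $\zeta\in B$ in which the block equals the marker.
\item For each $i$: slider $i$ is $p^>(s)$, slider $i'$ is $p^<(s)$, and $y\in[-\rho,\rho]^3$.
\item For each condition~\eqref{eq:cond} of $\Sigma$: slider $i$ is $p^<(s)$, slider $i'$ is $p^>(s)$, $x=[s\varphi-\psi]$, and $y\in[-\rho,\rho]^3$.
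\item Two segments. In one, slider $1$ is $p^<(s)$ and $y=(s,0,1)$. In the other, slider $1$ is $p^>(s)$ and $y=(0,1-s,1)$.
\item The set $\{\zeta\in B:y=0\}$.
\end{enumerate}
Let $U(\nu,\theta,\theta')$ be the union of $X(\nu)$ and of the splits $Y(\theta_i)$ and $Y(\theta_i')$ in the sliders $i$ and $i'$. It covers the pieces of type~1. It covers a piece of type~2 if and only if $\theta_i<\theta'_i$, and a piece of type~3 if and only if $0<s\varphi(\nu)-\psi(\nu)<1$ for all $s\in[\theta_i,\theta_i']$. The convex hull of the vectors $y$ at the uncovered points of type~4 is the quadrilateral
\[
Z(\theta_1)=\{y:\ y_3=1,\ \ y_1,y_2\ge0,\ \ y_1+y_2\le1,\ \ c_{\theta_1}(y)\ge0\},
\]
where $c_\theta(y)=(1-\theta)y_1+\theta y_2-\theta(1-\theta)y_3$.

Let $B_1,\dots,B_J$ be the pieces, with $B_J$ of type~5. The number $J$ does not depend on $t$. Put $t_0=2k+1+2J$, and for $t\ge t_0$ let $r=t-2k-1$. Let $\Omega_j\subseteq\{0,1\}^r$ consist of the vertex with support $\{2j-1,2j\}$ and its $r$ neighbors. These sets are disjoint. Define
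\[
P=\conv\Big((B\times\Omega)\cup\bigcup_{j\le J}(B_j\times\Omega_j)\Big).
\]
The points of $P$ with integral $w$ are exactly those of the sets $B_j\times\Omega_j$.

The polytope $P_0=B_J\times\conv(\Omega_j)$ has its vertices in $S$ and is full-dimensional in the subspace $y=0$. Fix a rational point $p^*$ in its relative interior. Fix a rational $\delta\in(0,1)$ so small that $(p^*-\delta p^\circ)/(1-\delta)\in P_0$ for every $p\in P$, where $p^\circ$ is $p$ with $y$ set to zero. For $N\ge2$ let
\[
y^N=\big(2/N^2,\ (1-1/N)(1-2/N),\ 1\big),
\]
and let $p^N$ be $p^*$ with $y$ set to $\delta y^N$. We have $c_\theta(y^N)=(\theta-1/N)(\theta-2/N)$, and $y^N$ satisfies the other constraints of $Z(\theta)$. We claim that for $N\in\{2,4,8,\dots\}$,
\begin{equation}\label{eq:equiv}
p^N\notin\SC_{S,t}(P)\iff N\in W .
\end{equation}

Let $N\in W$. Take a solution of $\Sigma$ with $\theta_1\in(1/N,2/N)$. As the conditions are strict, we may take $\theta$ rational and choose rational $\theta'_i>\theta_i$ so that $U(\nu,\theta,\theta')$ covers all pieces of types 1--3. Add the $r$ keys $0<w_j<1$ to obtain a union $U$ of $t$ splits. Then $c_{\theta_1}(y)\ge0$ is valid for $P\setminus U$, and $p^N$ violates it.

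Conversely, let $p^N\notin\conv(P\setminus U)$ for some $U$. Since $P_0\subseteq\conv(P\setminus U)$, the choice of $\delta$ shows that
\begin{equation}\label{eq:none}
\text{no point of }\conv(P\setminus U)\text{ has }y=y^N .
\end{equation}
By Lemma~\ref{lem:keys}, $U$ has at least $r$ keys. Take a piece $B_j$ of type~1 and $w\in\Omega_j$. Consider the point of $B_j\times\{w\}$ with $y=y^N$ and all other blocks at the centers of their ranges. By~\eqref{eq:none} and Lemma~\ref{lem:escape}, it lies in a split of $U$ that depends only on $w$ and on the block of $B_j$. This split is not a key, since $w$ is integral. As $t=r+2k+1$, the union $U$ consists of $r$ keys and exactly one such split for each block. That split contains each marker of its block, paired with every $w$ in the corresponding set $\Omega_j$. Since $\Omega_j$ contains an edge of the cube in every direction, (F1) shows that the split does not depend on $w$.

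By the properties of the markers, there are now $\nu,\theta,\theta'$ such that, on the pieces of types 2--4, every point covered by $U$ is covered by $U(\nu,\theta,\theta')$. Here we also use that a split in one block misses all points at which that block is zero. By~\eqref{eq:none}, the pieces of types 2 and 3 are covered. Hence $\theta_i<\theta_i'$ for all $i$, and $(\nu,\theta)$ solves $\Sigma$. By~\eqref{eq:none} again, $y^N\notin Z(\theta_1)$, so $\theta_1\in(1/N,2/N)$. These intervals are disjoint for distinct powers of two, so $N\in W$ by Lemma~\ref{lem:arith}. This proves~\eqref{eq:equiv}.

Since $W$ is not recursive, membership in $\SC_{S,t}(P)$ is undecidable. If the closure were semialgebraic, the set of real $N\ge2$ with $p^N\in\SC_{S,t}(P)$ would be a finite union of points and intervals. Then $W$ would contain finitely many or all but finitely many powers of two, and would be recursive. Lemma~\ref{lem:free} transfers both conclusions to $\Z^n_+$.
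\end{proof}

\section{Conclusion}\label{sec:concl}

The three classical polyhedrality theorems behave differently when $\Z^n$ is replaced by the integer points of a rational polyhedron. The CG closure stays polyhedral~\cite{DGL2}, the split closure becomes exactly as expressive as second-order cone programming on bounded sets, and the multi-branch closure can be undecidable. The last phenomenon needs $S$ to be infinite, because for finite $S$ the set $\SC_{S,t}(P)$ is semialgebraic by the Tarski--Seidenberg theorem.

The curvature comes from requiring the two sides of a split to be parallel. To see this, let $S$ be finite, let $P$ be a nonempty rational polytope, and allow all disjunctions $f_1\le0\vee\dots\vee f_q\le0$ of $q$ affine inequalities that cover $S$. Once each point of $S$ is assigned to a term, the $f_i$ range independently over rational polyhedral cones $K_i$. By Farkas' lemma, the resulting cuts $c\ge0$ form the polyhedral cone $\bigcap_i(P^*-K_i)$, where $P^*$ is the cone of affine functions that are nonnegative on $P$. So for finite $S$ the closure under $S$-free polyhedra with at most $q$ facets is a polytope.

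We do not know whether $\SC_{S,2}(P)$ is always semialgebraic, and we have not tried to minimize $t_0$. It would also be useful to characterize the sets $S$ for which every $S$-split closure is a polyhedron.

\end{document}
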